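# The Oracle Complexity of Globally Minimizing a Monotone Function of Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle calls needed to minimize a composition $f\circ g$ within $\epsilon$ over the unit ball of $\mathbb R^n$. The outer function $f:\mathbb R^p\to\mathbb R$ is known, nondecreasing and Lipschitz. The $p\ge2$ components of $g$ are convex, with derivatives bounded up to order $k\ge2$. For fixed $p,k$ and unrestricted $n$, we show that the worst-case number is $\epsilon^{-(p-1)/2-2/(3k-2)}$, up to logarithmic factors. The lower bound holds for randomized algorithms, already when $f$ is the product of its arguments. Hence no finite order of smoothness reduces the exponent $(p-1)/2$ caused by nonconvexity. We also determine the complexity for $\mu$-strongly convex components, for every $\mu$ below a constant. For fixed $n$, without strong convexity, we determine the exponent to within a factor $0.63$.

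**Key words:** Global optimization, composite function, multiplicative program, oracle complexity, higher-order method.

## 1. Introduction

The work of Konno, Kuno and Yajima [13, 16] showed that a product of a few convex functions can be minimized globally by solving a sequence of convex subproblems. Kuno [15] extended this approach to every composition $f\circ g$ with $g:\mathbb R^n\to\mathbb R^p$ convex and $f$ continuous and increasing. He proved finite convergence and observed that the number of subproblems depends little on $n$ but grows quickly with $p$. Later developments include monotonic optimization [21] and approximation schemes and cutting-plane bounds for low-rank problems [17, 20, 22]. The classical approximation theorems for convex bodies [4, 8] imply that $O(\epsilon^{-(p-1)/2})$ subproblems suffice for Lipschitz $f$; see [6] for a finer analysis when $p=2$.

These counts treat a convex subproblem as a unit of work and make no use of the smoothness of $g$. There are two reasons to hope for more. First, the subproblems all involve the same functions, so they might share their work. Second, the search takes place in $p-1$ dimensions, where a function with $k$ bounded derivatives can be minimized with $O(\epsilon^{-(p-1)/k})$ evaluations [19]. Path-following methods for multiple objectives exploit smoothness under strong convexity [3]. Without strong convexity, projections of smooth convex bodies can lose differentiability [12], but such a loss need not make approximation expensive. Since the criteria in a decision problem are often very smooth, it matters whether smoothness can remove the limitation to small $p$.

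In this paper, we will answer both questions in the oracle model of Nemirovski and Yudin [19]. Suppose that the components of $g$ are $\mu$-strongly convex on the unit ball, $\mu\ge0$, and that their derivatives of orders $1,\dots,k$ have norm at most one. Put $d=p-1$. For unrestricted $n$, the number of oracle calls is

$$
\mathcal T=\begin{cases}
\epsilon^{-d/2}\cdot\epsilon^{-2/(3k-2)} & \text{if } \mu\le\epsilon,\\[2pt]
\epsilon^{-d/2}\cdot(\epsilon^{1-2/k}/\mu)^{k/(3k-2)} & \text{if } \epsilon\le\mu\le\epsilon^{1-2/k},\\[2pt]
\mu^{-d/2}\,\epsilon^{-d/k} & \text{if } \mu\ge\epsilon^{1-2/k}.
\end{cases}\tag{1.1}
$$

More precisely, $O(\mathcal T)$ calls suffice for every nondecreasing Lipschitz $f$. Conversely, for small $\epsilon$ and for $\mu$ below a constant, $\mathcal T$ calls are necessary up to a power of $\ln(1/\epsilon)$. This holds whenever $f$ has a smooth level surface curved like that of the product $y_1\cdots y_p$. To our knowledge, matching bounds for this class were not known.

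The factor $\epsilon^{-2/(3k-2)}$ is the known complexity of a single smooth convex program [1, 5, 9, 14]. The first line of (1.1) therefore says that the subproblems cannot share their work, and that smoothness does not reduce their number. The third line shows how much strong convexity is needed before it does. Only oracle calls are counted; we make no claim about arithmetic cost.

The main new ingredient is a uniformly smooth convex function whose partial minimizers wind through $O(\ln(1/\epsilon))$ dimensions almost as fast as convexity permits. It is modeled on Nesterov's Chebyshev–Rosenbrock function [10], which is nonconvex. Along this valley we hide independent copies of the hard convex instances of [9, 11, 19]. A product of this kind appears for mixed-integer programs in [2]. The upper bound combines Dudley's parametrization [8] with Monteiro–Svaiter acceleration [18], using the damping device of [5] and composite Taylor models as in [7].

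Section 2 fixes the model and introduces the subproblems. Section 3 gives the algorithm. Section 4 constructs the valley, and Section 5 derives the lower bounds, including one for fixed $n$.

## 2. Oracle Model and Parametric Subproblems

Fix integers $p\ge2$ and $k\ge2$, and let $d=p-1$. Let $X$ be the closed Euclidean unit ball of $\mathbb R^n$. For $0\le\mu\le1$, let $\mathcal G(\mu)$ consist of the maps $g=(g_1,\dots,g_p)$ that are $C^k$ near $X$ and satisfy

$$
\nabla^2g_j(x)\succeq\mu I,\qquad \|D^ig_j(x)\|\le1\qquad(x\in X,\ 1\le i\le k,\ 1\le j\le p). \tag{2.1}
$$

Here $\|\cdot\|$ is the operator norm of a multilinear form. Let $f:\mathbb R^p\to\mathbb R$ be coordinatewise nondecreasing and 1-Lipschitz in the maximum norm. The problem is

$$
\text{(P)}\qquad\left|\begin{array}{ll}\text{minimize}& f(g(x))\\ \text{subject to}& x\in X.\end{array}\right.
$$

A feasible point is *$\epsilon$-optimal* if its value exceeds the minimum by at most $\epsilon$.

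An algorithm knows $f,n,\mu,\epsilon$, and learns about $g$ by calling an oracle at points of $X$. For the upper bounds, the oracle returns the derivatives of orders $0,\dots,k-1$. For the lower bounds, it may return the whole germ of $g$ at the point. There the algorithm may also be randomized, and must succeed with probability at least $2/3$ on every instance.

Unless stated otherwise, constants depend only on $p$ and $k$, and in the lower bounds also on $f$. The letter $C$ denotes such a constant and may change from line to line. We write $A\lesssim B$ if $A\le B(\ln(1/\epsilon))^C$ for all sufficiently small $\epsilon$.

For $0<\epsilon\le1$ define

$$
\nu=\max\{\mu,\epsilon\},\qquad \alpha=\max\{\epsilon^{1/k},\sqrt{\epsilon/\nu}\},\qquad \eta=\alpha\sqrt\nu. \tag{2.2}
$$

Then $\sqrt\epsilon\le\eta\le\epsilon^{1/k}$ and $\epsilon\le\alpha^k\le1$. The three cases of (1.1) combine into

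$$
\mathcal T=\eta^{-d}\,(\alpha^k/\epsilon)^{2/(3k-2)}. \tag{2.3}
$$

We use a smoothed form of the minimax subproblem of [15]. Let $\Delta$ be the unit simplex of $\mathbb R^p$, and let

$$
\varphi(z)=\max\{w\cdot z-\tfrac12|w|^2\mid w\in\Delta\}.
$$

This function is convex, nondecreasing and 1-Lipschitz in the maximum norm. Its gradient is the Euclidean projection onto $\Delta$, which is 1-Lipschitz. For $y\in\mathbb R^p$ consider

$$
(\mathrm Q(y))\qquad\left|\begin{array}{ll}\text{minimize}& \varphi(g(x)-y)\\ \text{subject to}& x\in X.\end{array}\right.
$$

Let $Y$ be the $d$-dimensional ball of radius $1+\sqrt p$ in the hyperplane $\sum_jy_j=0$, centered at the projection of $g(0)$.

**Lemma 2.1.** *(i) If $x$ solves $\mathrm Q(y)$, then $x$ minimizes $w\cdot g$ on $X$ for $w=\nabla\varphi(g(x)-y)$.*

*(ii) If $x$ minimizes $w\cdot g$ on $X$ for some $w\in\Delta$, then there is $y\in Y$ such that $x$ solves $\mathrm Q(y)$ and $w=\nabla\varphi(g(x)-y)$.*

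*Proof:* If $w=\nabla\varphi(g(x)-y)$, the two convex objectives have the same gradient at $x$. Hence $x$ minimizes one if and only if it minimizes the other. This proves (i).

For (ii), let $y$ be the projection of $g(x)-w$ onto the hyperplane. Since $|g(x)-g(0)|\le\sqrt p$, we have $y\in Y$. The vector $g(x)-y$ differs from $w$ by a multiple of $(1,\dots,1)$, so its projection onto $\Delta$ is $w$. □

**Lemma 2.2.** *Let $x$ solve $\mathrm Q(y)$, let $w=\nabla\varphi(g(x)-y)$, and let $x'$ be $\delta$-optimal for $\mathrm Q(y')$. Then*

$$
\tfrac\mu2|x'-x|^2\le w\cdot(g(x')-g(x))\le\delta+\tfrac12|y-y'|^2 .
$$

*Proof:* The first inequality follows from Lemma 2.1(i) and strong convexity. For the second, put $a=\varphi(g(x)-y)+w\cdot(y-y')$. Convexity and smoothness of $\varphi$ give

$$
a+w\cdot(g(x')-g(x))\le\varphi(g(x')-y')\le\varphi(g(x)-y')+\delta\le a+\tfrac12|y-y'|^2+\delta.\qquad\square
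$$

## 3. Approximation Algorithm for the Composite Problem

We solve $\mathrm Q(y)$ on successively finer nets of $Y$. By Lemma 2.2, the solutions on one net localize those on the next.

### 3.1. Solution of one subproblem

**Lemma 3.1.** *Let $D\subset X$ be a known closed convex set of diameter at most $R>0$ that contains a solution of $\mathrm Q(y)$. Then a $\delta$-optimal solution of $\mathrm Q(y)$ can be found with $O\big(1+(R^k/\delta)^{2/(3k-2)}\big)$ calls.*

*Proof:* Write $\Psi=\varphi(g(\cdot)-y)$, and let $x^*\in D$ be a minimizer, of value $\Psi^*$. We maintain $A\ge0$ and $x,z\in D$, and track

$$
\Phi=A(\Psi(x)-\Psi^*)+\tfrac12|z-x^*|^2 .
$$

*One step.* Given $\lambda>0$, let $a>0$ solve $\lambda a^2=A+a$, and put $\tilde x=(Ax+az)/(A+a)$. Call the oracle at $\tilde x$, and let $\bar g$ be the Taylor polynomial of $g$ of degree $k-1$ there. Let $x^+$ minimize

$$
\varphi(\bar g(\cdot)-y)+\tfrac\lambda2|\cdot-\tilde x|^2+\tfrac4k|\cdot-\tilde x|^k
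$$

over $D$, and call the oracle at $x^+$. Put

$$
s=x^+-\tilde x,\qquad \lambda'=\lambda+4|s|^{k-2},\qquad w=\nabla\varphi(\bar g(x^+)-y).
$$

By optimality, $\zeta=-\nabla(w\cdot\bar g)(x^+)-\lambda's$ lies in the normal cone of $D$ at $x^+$. Let $G=\nabla(w\cdot g)(x^+)+\zeta$.

Taylor's theorem gives $|G+\lambda's|\le|s|^{k-1}\le\lambda'|s|/4$. Squaring this and using $|s|^k\le\lambda'|s|^2/4$, we obtain

$$
G\cdot s+|s|^k\le-\frac{|G|^2}{2\lambda'}-\frac{\lambda'|s|^2}5 . \tag{3.1}
$$

Each component of $g(x^+)-\bar g(x^+)$ has absolute value at most $|s|^k/2$. Hence, for all $u\in D$,

$$
\Psi(u)\ge w\cdot(g(u)-y)-\tfrac12|w|^2\ge\Psi(x^+)+G\cdot(u-x^+)-|s|^k. \tag{3.2}
$$

With $\theta=\lambda/\lambda'$, update

$$
A'=A+\theta a,\qquad x'=\frac{(1-\theta)Ax+\theta(A+a)x^+}{A'},\qquad z'=\operatorname{proj}_D(z-\theta aG).
$$

Apply (3.2) to $u=x$ with weight $A$, and to $u=x^*$ with weight $a$. This yields

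$$
(A+a)(\Psi(x^+)-\Psi^*)\le A(\Psi(x)-\Psi^*)+(A+a)(G\cdot s+|s|^k)+aG\cdot(z-x^*).
$$

Now use convexity of $\Psi$, nonexpansiveness of the projection, (3.1), and $\theta^2a^2=\theta(A+a)/\lambda'$. We get

$$
\Phi'\le\Phi+\theta(A+a)(G\cdot s+|s|^k)+\tfrac12\theta^2a^2|G|^2\le\Phi-\tfrac15\lambda A|s|^2. \tag{3.3}
$$

*Choice of $\lambda$.* Start from $A=0$ and $x=z\in D$, so that $\Phi\le R^2/2$ throughout. A first step with $\lambda=4R^{k-2}$ has $\theta\ge1/2$ and gives $A\ge R^{2-k}/8$.

Then proceed in phases, each ending when $A$ has doubled. In a phase that starts at $A=A_0$, put

$$
\Gamma=(A_0R^{k-2})^{2/(3k-2)},\qquad \rho=R\,\Gamma^{-3/2},\qquad \lambda=4\rho^{k-2}.
$$

By (3.3), a step with $|s|>\rho$ lowers $\Phi$ by at least $4R^2/(5\Gamma)$. There are thus at most $\Gamma$ such steps. A step with $|s|\le\rho$ has $\theta\ge1/2$ and raises $A$ by at least $\frac12\sqrt{A_0/\lambda}=A_0/(4\Gamma)$. The phase therefore has $O(\Gamma)$ steps.

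Stop when $A\ge R^2/(2\delta)$. Then $x$ is $\delta$-optimal, and the numbers $\Gamma$ are dominated by a geometric series with the stated sum. □

### 3.2. Description of the algorithm

**Algorithm 1.**

*Step 0.* Call the oracle at $0$ and form $Y$. Let $H\ge0$ be the least integer with $2^H\eta\ge1$, and put $\eta_h=2^{H-h}\eta$. For $h=0,\dots,H$, choose an $\eta_h$-net $Y_h\subset Y$ with $O(\eta_h^{-d})$ points. Set $h=0$.

*Step 1.* For each $y\in Y_h$, compute an $\eta_h^2/2$-optimal solution $x^h(y)$ of $\mathrm Q(y)$ by Lemma 3.1. Use $D=X$ if $h=0$ or $\mu=0$. Otherwise use
$$D=\{x\in X\mid |x-x^{h-1}(y')|\le3\eta_h/\sqrt\mu\},$$
where $y'\in Y_{h-1}$ is nearest to $y$.

*Step 2.* If $h<H$, increase $h$ by one and return to Step 1. Otherwise call the oracle at each $x_y=x^H(y)$, $y\in Y_H$. Let $\bar g_y$ be the Taylor polynomial of degree $k-1$ at $x_y$.

*Step 3.* If $\eta^2=\epsilon$, choose convex weights $\omega_y$ minimizing $f(\sum_y\omega_yg(x_y))$, and return $\sum_y\omega_yx_y$. Otherwise minimize $f(\bar g_y(x))$ over $y\in Y_H$ and $x\in X$ with $|x-x_y|\le2\alpha$, and return the minimizing $x$. □

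**Theorem 3.2.** *For every $n$ and every $g\in\mathcal G(\mu)$, Algorithm 1 returns a $4\epsilon$-optimal solution of (P) after $O(\mathcal T)$ calls.*

*Proof:* By Lemma 2.2, the set $D$ in Step 1 contains a solution of $\mathrm Q(y)$. Its diameter is at most $6\eta_h/\sqrt\nu=6\cdot2^{H-h}\alpha$. (If $h=0$ or $\mu<\epsilon$, this number exceeds 2.) Since $\eta^2\ge\epsilon$, Lemma 3.1 bounds the cost of one subproblem at level $h$ by

$$
O\big(2^{2(H-h)/3}(\alpha^k/\epsilon)^{2/(3k-2)}\big).
$$

There are $O(2^{-(H-h)d}\eta^{-d})$ subproblems at that level. As $d\ge1$, the total is $O(\mathcal T)$.

Let $x^\circ$ solve (P). Suppose first that $\eta^2=\epsilon$. By Lemmas 2.1(ii) and 2.2, for every $w\in\Delta$ there is $y\in Y_H$ with $w\cdot g(x_y)\le w\cdot g(x^\circ)+\epsilon$. The minimax theorem then provides convex weights with

$$
\sum_y\omega_yg(x_y)\le g(x^\circ)+\epsilon(1,\dots,1).
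$$

Convexity of $g$ and the assumptions on $f$ show that the output is $\epsilon$-optimal.

Otherwise $\nu=\mu$ and $\alpha=\epsilon^{1/k}$. Let $x^*$ minimize $\max_j(g_j(x)-g_j(x^\circ))$ on $X$. Then $g(x^*)\le g(x^\circ)$, so $x^*$ solves (P). By the minimax theorem, $x^*$ also minimizes some $w\cdot g$ with $w\in\Delta$. Lemmas 2.1(ii) and 2.2 give $|x^*-x_y|\le\sqrt2\,\eta/\sqrt\mu\le2\alpha$ for some $y\in Y_H$. On each ball searched in Step 3, the Taylor error is at most $(2\alpha)^k/k!\le2\epsilon$. Hence the output is $4\epsilon$-optimal. □

Replacing $\epsilon$ by $\epsilon/4$ changes $\mathcal T$ only by a constant factor.

## 4. Smooth Convex Problems with Many Separated Solutions

### 4.1. Reduction to a function with $d$ nonconvex variables

We call $f$ *curved* if it is $C^k$ near some point $y^*$, with $\partial f(y^*)/\partial y_p>0$, and $\nabla^2f(y^*)$ is negative definite on the hyperplane orthogonal to $\nabla f(y^*)$.

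The product $y_1\cdots y_p$ is curved at $(2,\dots,2)$. It meets the assumptions of Section 2 once each argument is truncated to $[1,3]$ and the result is divided by $p3^{p-1}$. Our instances take values near $y^*$, so the truncation plays no role.

When $x=(t,x')$, we write $I_t$ for the orthogonal projector onto the $t$-coordinates.

**Lemma 4.1.** *Let $f$ be curved and let $\Lambda\ge1$. There are constants $c,C_0,\mu_1>0$, depending also on $\Lambda$, with the following property. Let $0\le\mu\le\mu_1$, and let $t$ consist of at most $d$ coordinates of $x$. Let $F$ be $C^k$ near $X$ and satisfy, on $X$,*

$$
\|D^iF\|\le\Lambda\quad(0\le i\le k),\qquad \nabla^2F+I_t\succeq C_0\mu I. \tag{4.1}
$$

*Then there is $g\in\mathcal G(\mu)$, whose germ at each point is determined by that of $F$, such that*

$$
f(g(x))-f(y^*)=c(x)F(x),\qquad c\le c(x)\le2c\qquad(x\in X). \tag{4.2}
$$

*Proof:* Near $y^*$, the level surface of $f$ through $y^*$ is a graph $y_p=P(y_1,\dots,y_d)$. The function $P$ is $C^k$, and $\nabla^2P\succeq\lambda I$ for some $\lambda>0$. Pad $t$ with zeros to length $d$. For small constants $c_1,c_2>0$, define

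$$
g_j=y_j^*+c_1t_j+\tfrac\mu2|x|^2\quad(j\le d),\qquad g_p=P(g_1,\dots,g_d)+c_2F .
$$

Take $\mu_1=c_1$. The derivatives of $P(g_1,\dots,g_d)$ of orders $1,\dots,k$ are $O(c_1)$. So the derivative bounds in (2.1) hold if $c_1$ and $c_2$ are small.

In a direction $\dot x=(\dot t,\dot x')$, the second derivative of $P(g_1,\dots,g_d)$ is at least $\frac12\lambda c_1^2|\dot t|^2-C\mu|\dot x|^2$. If $c_2\le\lambda c_1^2/2$, it follows that

$$
\nabla^2g_p\succeq c_2(\nabla^2F+I_t)-C\mu I .
$$

This is at least $\mu I$ when $C_0=(C+1)/c_2$.

Finally, for small $c_1,c_2$, the derivative $\partial f/\partial y_p$ varies by a factor at most 2 on the region concerned. The mean value theorem in the last coordinate gives (4.2). □

### 4.2. Construction of a winding valley

A simple example shows the mechanism. The polynomial

$$
t^2+\sum_{h=1}^m50^{-h}(u_h-2u_{h-1}^2+1)^2,\qquad u_0=t,
$$

is convex on $[-1,1]^{m+1}$, because each term absorbs the negative curvature of the next. Yet its minimizer in $u$, for fixed $t$, oscillates about $2^m$ times as $t$ varies.

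For a sharp bound the weights must decay essentially like $4^{-h}$, and a constant loss at every link would spoil the exponent. We therefore use a tree of depth $O(\ln m)$ in place of a chain. Long links are possible deep in the tree, where the small weights compensate for large derivatives.

**Lemma 4.2.** *There are constants $M_0\in(0,1/2]$ and $C_1$ with the following property. Let $0<M\le M_0$ and $L\ge(\ln(1/M))^{C_1}$. Then there is a $C^\infty$ function $V\ge0$ of $O(\ln(1/M))$ variables $\xi=(t,u)$, $t\in\mathbb R^d$, such that on the unit ball*

$$
\|D^iV\|\le1\quad(0\le i\le k),\qquad\nabla^2V+I_t\succeq MI .
$$

*Moreover, for every $0<r\le1/L$, the function $V$ has at least $(r\sqrt M L)^{-d}$ zeros of norm at most $1/2$ whose mutual distances are at least $r$.*

*Proof:* We first treat one real variable $t$ and complex variables $z_0,\dots,z_m$, identifying $\mathbb C$ with $\mathbb R^2$. The valley will be the curve $z_h=\exp(\mathrm i\,2^ht)$.

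*The tree.* Define $n_0=0$ and $n_{j+1}=n_j+\lfloor n_j/k\rfloor+1$. Since $n_{j+1}+1\ge(1+1/k)(n_j+1)$, only $O(\ln(m+2))$ of these numbers are at most $m$. For $n_j<h\le n_{j+1}$ with $h\le m$, let $\pi(h)=n_j$ be the parent of $h$, and put $K_h=2^{h-\pi(h)}$. Then

$$
K_h^k\le2^{h+k}. \tag{4.3}
$$

For the root, put $z_{\pi(0)}=t$ and $K_0=1$.

*One link.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $[1/2,2]$ with $\chi_0(1)=1$. Let

$$
\phi_0(t)=\exp(\mathrm it),\qquad \phi_h(z)=\chi_0(|z|)(z/|z|)^{K_h}\quad(h\ge1).
$$

Then $|\phi_h|\le1$ and $\|D^i\phi_h\|\le CK_h^i$ for $i\le k$. Fix also a smooth convex nondecreasing $\zeta:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,1]$ and has slope one on $[4,\infty)$. Define

$$
U_h=\sqrt{1+|z_h-\phi_h(z_{\pi(h)})|^2}-1+\zeta(|z_h|^2).
$$

This function is nonnegative and vanishes on the valley. It satisfies

$$
\|D^iU_h\|\le C(1+|z_h|)^{\max\{0,2-i\}}K_h^i\qquad(0\le i\le k). \tag{4.4}
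$$

We claim that, everywhere and in every direction,

$$
\nabla^2U_h[\dot z,\dot z]\ge\tfrac1{64}|\dot z_h|^2-C'K_h^2|\dot z_{\pi(h)}|^2 \tag{4.5}
$$

for a constant $C'\ge1$. The function $b\mapsto\sqrt{1+|b|^2}$ is convex and has gradient of norm at most one. Hence the term containing $D^2\phi_h$ is at least $-CK_h^2|\dot z_{\pi(h)}|^2$.

If $|z_h|\le2$, then $|b|\le3$, where the Hessian of that function is at least $I/32$. It therefore contributes at least

$$
\tfrac1{32}|\dot z_h-D\phi_h\,\dot z_{\pi(h)}|^2\ge\tfrac1{64}|\dot z_h|^2-CK_h^2|\dot z_{\pi(h)}|^2 .
$$

If $|z_h|\ge2$, the convex term $\zeta(|z_h|^2)$ contributes $2|\dot z_h|^2$. This proves (4.5).

*The weights.* Let $\beta=1/(256C')$ and $a_0=1$. For $n_j<h\le n_{j+1}$, put

$$
a_h=\begin{cases}4^{-h}\beta^{j+1}&\text{if }h=n_{j+1},\\ 4^{-h}\beta^{j+1}/(m+1)&\text{otherwise.}\end{cases}
$$

Because the tree has logarithmic depth, $4^{-h}\ge a_h\ge4^{-m}(m+2)^{-C}$. For each parent $n_j$,

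$$
C'\sum_{h:\,\pi(h)=n_j}a_hK_h^2\le2C'4^{-n_j}\beta^{j+1}=a_{n_j}/128 .
$$

So (4.5) shows that the Hessian form of $U=\sum_ha_hU_h$ is at least

$$
\tfrac1{128}\sum_ha_h|\dot z_h|^2-C'\dot t^2 .
$$

By (4.3), $\sum_ha_hK_h^k\le2^{k+1}$. Thus (4.4) bounds the derivatives of $U$ independently of $m$.

*Normalization.* Add $d$ copies of $U$ in disjoint variables, obtaining a function $U^*$. Put

$$
R=2\sqrt{d(m+2)},\qquad V(\xi)=U^*(R\xi)/(CR^k).
$$

For a large constant $C$, we get $\|D^iV\|\le1$ on the unit ball for $0\le i\le k$. We also get $\nabla^2V+I_t\succeq M_mI$, where $M_m=4^{-m}(m+2)^{-C''}$ for a constant $C''\ge3$.

Let $M_0=2^{-C''}$, and choose the largest $m$ with $M_m\ge M$. Then

$$
m\le\ln(1/M),\qquad 2^m\ge\tfrac12M^{-1/2}(m+3)^{-C''/2}. \tag{4.6}
$$

*Separation.* For $t\in[0,1]^d$, let $Z(t)$ be the point of the valley of $U^*$ above $t$. Then $Z(t)/R$ is a zero of $V$ of norm at most $1/2$.

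Consider two values of one coordinate of $t$ that differ by $\delta\in(0,1]$. If $\delta\ge2^{-m}$, some $h\le m$ has $1\le2^h\delta<2$. Otherwise take $h=m$. Looking at the variable $z_h$ gives

$$
|Z(t)-Z(t')|\ge\tfrac12\min\{1,2^m\|t-t'\|_\infty\}.
$$

For $r\le1/(2R)$, a grid of mesh $2Rr\,2^{-m}$ thus yields at least $(2^m/(2Rr))^d$ zeros of $V$ at mutual distance at least $r$. By (4.6), the assertion follows for a suitable $C_1$. □

## 5. Lower Bounds

Throughout this section $f$ is curved. We first hide a single well in the valley. We then make each possible location expensive to inspect.

### 5.1. The number of subproblems

The functions $F$ constructed in Sections 5.1 and 5.2 have derivatives of orders $0,\dots,k$ bounded by a constant $\Lambda$ depending only on $k$. Take $c,C_0,\mu_1$ from Lemma 4.1 for this $\Lambda$. Define

$$
\begin{aligned}
E&=\epsilon\max\{1,1/c\},& L&=(\ln(1/\epsilon))^{C_1},\\
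r&=\max\{C_2E^{1/k},\ \alpha/(17L)\},& M&=C_3\max\{\mu,\ E/r^2\}.
\end{aligned}\tag{5.1}
$$

Here $C_3\ge\max\{2,2C_0\}$ is a large constant, specified below. After it, we choose $C_2\ge1$ with $C_3/C_2^2\le M_0$, and $\mu_0=\min\{\mu_1,M_0/C_3\}$.

For $\mu\le\mu_0$ and small $\epsilon$, we have

$$
\epsilon\le M\le M_0,\qquad 17r\le1/L,\qquad r\lesssim\alpha,\qquad M\lesssim\nu. \tag{5.2}
$$

The last relation uses $\epsilon/\alpha^2\le\nu$.

Lemma 4.2 now gives a function $V$ with zeros $\xi^1,\dots,\xi^N$ of norm at most $1/2$ and mutual distance at least $17r$, where

$$
N=\lceil(17r\sqrt ML)^{-d}\rceil\gtrsim\eta^{-d}.
$$

Note that $N\le\epsilon^{-d/2}+1$. Also $N\to\infty$ as $\epsilon\to0$, uniformly in $\mu$, because $\eta\le\epsilon^{1/k}$. The closed balls $B_i$ of radius $8r$ about the $\xi^i$ are disjoint.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[4,\infty)$. Define three nested bumps in each ball:

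$$
\beta_{i,h}(\xi)=\chi\big(|\xi-\xi^i|^2/(2^{h-1}r)^2\big),\qquad h=1,2,3.
$$

They are supported in $B_i$, and $\beta_{i,h+1}=1$ on the support of $\beta_{i,h}$. For $j\le k$ they satisfy $\|D^j\beta_{i,h}\|\le Cr^{-j}$, in any dimension.

Choose $i^*$ uniformly from $\{1,\dots,N\}$, and put

$$
z_0(\xi)=-2E\sum_{i=1}^N\beta_{i,2}(\xi)-6E\beta_{i^*,1}(\xi). \tag{5.3}
$$

Then $-8E\le z_0\le0$, and $z_0\ge-2E$ outside the support of $\beta_{i^*,1}$.

We will use the following consequence of (4.2):

$$
\text{if }\min_XF\le-6E\text{ and }F(x)\ge-2E,\text{ then }x\text{ is not }\epsilon\text{-optimal for (P)}. \tag{5.4}
$$

Indeed, the optimality gap of $x$ is at least $6cE-4cE\ge2\epsilon$.

**Theorem 5.1.** *Let $f$ be curved, $0\le\mu\le\mu_0$, and $\epsilon$ sufficiently small. For some $n=O(\ln(1/\epsilon))$, every algorithm for $\mathcal G(\mu)$ needs $\gtrsim\eta^{-d}$ calls.*

*This remains true for a stronger oracle that solves convex subproblems. A call to it specifies a convex nondecreasing $\psi:\mathbb R^p\to\mathbb R$ and a nonempty closed convex $D\subset X$. The oracle returns a minimizer of $\psi\circ g$ on $D$, of its own choice, and the germ of $g$ there.*

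*Proof:* Ordinary calls are the special case in which $D$ is a point. Let $F=V+z_0$. Since $r\ge E^{1/k}$, its derivatives up to order $k$ are bounded by a constant depending only on $k$. If $C_3$ is large enough, then

$$
\nabla^2F+I_t\succeq(M-CE/r^2)I\succeq\tfrac12MI\succeq C_0\mu I .
$$

So Lemma 4.1 applies. It also applies to the reference function obtained by deleting the last term of (5.3).

Run the algorithm for $T$ calls on the reference instance. The returned points and the output meet at most $T+1$ of the balls $B_i$.

Suppose they miss $B_{i^*}$. Then the two instances agree near every returned point. A local minimizer of a convex problem is global, so every answer is valid for the true instance as well. The output has $F\ge-2E$, whereas $F(\xi^{i^*})=-8E$. By (5.4), the algorithm fails.

Its success probability, averaged over $i^*$, is therefore at most $(T+1)/N$. □

Algorithm 1 needs only the $O(\eta^{-d})$ subproblems of its last level when they are solved by such an oracle. Thus Theorem 5.1 is sharp up to logarithmic factors. In particular, the number of subproblems stays at $\epsilon^{-(p-1)/2}$ for all $\mu\le\min\{\mu_0,\epsilon^{1-2/k}\}$.

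### 5.2. The number of oracle calls

We need a smooth maximum that ignores its small arguments exactly.

**Lemma 5.2.** *Let $q>k$ be an integer. For a vector $z$ with at most $\exp(q)$ entries, define $S(z)$ by*

$$
\sum_l\psi(z_l-S(z))=1,\qquad\psi(s)=\max\{0,1+s/q\}^q .
$$

*Then:*

*(i) $S$ is convex and $C^k$, its gradient lies in the unit simplex, and $\max_lz_l\le S(z)\le\max_lz_l+q$.*

*(ii) The derivatives of $S$ of orders $1,\dots,k$, with respect to the maximum norm, are bounded by a constant depending only on $k$.*

*(iii) Entries smaller than $\max_lz_l-q$ can be deleted without changing $S$ near $z$.*

*Proof:* The sum $\sum_l\psi(z_l-s)$ is continuous in $s$ and strictly decreasing while positive. It is at least one at $s=\max z_l$ and zero at $s=\max z_l+q$. This gives existence, uniqueness, the bounds in (i), and (iii).

The epigraph of $S$ is $\{(z,s)\mid\sum_l\psi(z_l-s)\le1\}$, which is convex. The function $S$ is nondecreasing and commutes with adding a constant to all entries. So its gradient, where it exists, lies in the simplex.

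Put $b_l=\max\{0,1+(z_l-S)/q\}\in[0,1]$, so that $\sum b_l^q=1$. By Hölder's inequality, for $1\le j\le k$,

$$
\sum_l\psi'(z_l-S)=\sum_lb_l^{q-1}\ge1,\qquad\sum_l|\psi^{(j)}(z_l-S)|\le\sum_lb_l^{q-j}\le\exp(j).
$$

The implicit function theorem shows that $S$ is $C^k$. Differentiate the defining equation $j\ge2$ times, in directions of maximum norm at most one. This expresses $(\sum_l\psi')D^jS$ as a bounded number of sums of the form $\sum_l\psi^{(h)}\cdot(\text{a product of derivatives of }z_l-S\text{ of order less than }j)$. Induction on $j$ proves (ii). □

**Theorem 5.3.** *Let $f$ be curved, $0\le\mu\le\mu_0$, and $\epsilon$ sufficiently small. For some $n\le\epsilon^{-C}$, every randomized algorithm for $\mathcal G(\mu)$ needs $\gtrsim\mathcal T$ calls, even if the oracle returns germs.*

*Proof:* Keep the notation of Section 5.1, and put

$$
q=k+\lceil(d+2)\ln(1/\epsilon)\rceil,\qquad\rho=\sqrt{2E/M},\qquad J=\Big\lfloor\Big(\frac{\rho^k}{32^kq^{k-1}E}\Big)^{2/(3k-2)}\Big\rfloor .
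$$

Then $\rho\le r$ and $J\le1/\epsilon$. We also have

$$
J+1\gtrsim(\alpha^k/\epsilon)^{2/(3k-2)}.
$$

This is trivial if $\alpha=\epsilon^{1/k}$. Otherwise (5.2) gives $\rho\gtrsim\sqrt{\epsilon/\nu}=\alpha$, which implies it.

Hence $N(J+1)\gtrsim\mathcal T$. If $J=0$, the theorem follows from Theorem 5.1. So assume $J\ge1$.

*The instance.* Put

$$
\tau=E/J,\qquad\kappa=\tau/(4q),\qquad\gamma=8E\sqrt J/\rho .
$$

Let $x=(\xi,v)$ with $v\in\mathbb R^{n'}$, where $n'=NJ+\lceil6N^2J(J+1)(8\gamma/\tau)^2\rceil$. Independently of $i^*$, choose a uniformly random orthonormal system $e_{il}\in\mathbb R^{n'}$, indexed by $1\le i\le N$ and $1\le l\le J$. Define

$$
z_{il}=\gamma\,e_{il}\cdot v-l\tau-10E(1-\beta_{i,3}(\xi)).
$$

Let $z$ be the vector formed by $z_0$ and all the $z_{il}$; it has at most $\exp(q)$ entries. Put

$$
W=\kappa S(z/\kappa),\qquad F=V(\xi)+\tfrac M2|v|^2+W. \tag{5.5}
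$$

By Lemma 5.2, $\max z\le W\le\max z+\tau/4$. An entry lying more than $\tau/4$ below another entry has no effect on the germ of $W$. We call such an entry *inactive*.

*Membership in the class.* Each entry of $z$ has Hessian at least $-CEr^{-2}I$. Since $S$ is convex with gradient in the simplex, the same bound holds for $W$. So $\nabla^2F+I_t\succeq\frac12MI$ for large $C_3$, as before.

Let $b=\gamma/\kappa=32qJ^{3/2}/\rho$. Since $\gamma\ge E/r$ and $E\ge\kappa$, each entry of $z$ has $j$th derivative of norm at most $C\kappa b^j$ for $1\le j\le k$. The chain rule and Lemma 5.2(ii) give $\|D^jW\|\le C\kappa b^j$.

The choice of $J$ ensures $\kappa b^k\le1$, and also $\kappa\le1$. Hence $\kappa b^j\le1$ for all $j\le k$. In particular $\gamma\le1$, so $W$ itself is bounded on $X$. Thus (4.1) holds, and Lemma 4.1 supplies $g\in\mathcal G(\mu)$.

*The minimum.* Take $\xi=\xi^{i^*}$ and $v=-\rho J^{-1/2}\sum_le_{i^*l}$. This point lies in $X$. Every entry of $z$ is at most $-8E$ there, and $\frac M2|v|^2=E$. Hence $\min_XF\le-6E$.

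*A simulated oracle.* To block $i$ we assign $J+1$ items: the vectors $e_{i1},\dots,e_{iJ}$ in this order, followed by the bit telling whether $i=i^*$.

When a query has $\xi\in B_i$, the simulator reveals the next item of block $i$, if one remains. It then answers every query with the germ of (5.5), modified in two ways. The entries belonging to unrevealed vectors are deleted. The last term of (5.3) is deleted unless the bit of block $i^*$ has been revealed. The answers thus depend only on revealed items.

Consider an algorithm making $T$ calls, with $T+1<N(J+1)/2$. Treat its output as one further query, and run it against the simulator. Call the run *typical* if, at each query $(\xi,v)$, every vector not revealed before that query satisfies

$$
\gamma|e_{il}\cdot v|\le\tau/8. \tag{5.6}
$$

Given the past, such a vector is uniform on the unit sphere of a subspace of dimension at least $n'-NJ$. So $(e_{il}\cdot v)^2$ has conditional mean at most $1/(n'-NJ)$. By Markov's inequality and a union bound, the run is typical with probability at least $5/6$.

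*In a typical run the simulated answers are the true ones.* Fix a query $x=(\xi,v)$, and consider the entries whose vectors remain unrevealed after it.

- If $\xi\notin B_i$, such an entry of block $i$ is at most $\tau/8-\tau-10E<z_0-\tau/4$. It is inactive.
- If $\xi\in B_i$ and block $i$ has such an entry, then this query has just revealed some $e_{il}$. By (5.6), every later entry of the block is at most $z_{il}-3\tau/4$. It is inactive.

It remains to consider the last term of (5.3), while the bit of block $i^*$ is still unrevealed after the query. If $\xi$ lies outside the support of $\beta_{i^*,1}$, this term vanishes near $x$, and $F(x)\ge z_0\ge-2E$.

Otherwise $\beta_{i^*,2}(\xi)=\beta_{i^*,3}(\xi)=1$, and the query has just revealed some $e_{i^*l}$. By (5.6),

$$
z_{i^*l}\ge-E-\tau/8,
$$

while $z_0\le-2E$ with or without its last term. Since $\tau\le E$, the entry $z_0$ is inactive in both cases. Again $F(x)\ge-2E$.

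This proves that the simulated and true runs coincide. It also proves, by (5.4), that in a typical run the output fails unless the bit of block $i^*$ has been revealed.

*Conclusion.* Revealing the bit of a block takes $J+1$ queries in that block. Fix the vectors and the random choices of the algorithm, and consider the simulated run in which all bits are answered negatively. It reveals at most $(T+1)/(J+1)<N/2$ bits. The actual simulated run agrees with it until the bit of block $i^*$ is revealed. That event therefore has probability less than $1/2$.

The average success probability is less than $1/2+1/6=2/3$. Hence any valid algorithm has $T+1\ge N(J+1)/2\gtrsim\mathcal T$. □

### 5.3. A fixed number of variables

When $n$ is fixed, smoothness can be used directly by approximating $g$ on a grid in $X$. We show that combining this with the low rank of (P) can improve the exponent by at most a constant factor.

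Let $\vartheta=1-2/k$. Write $n=n_1+\dots+n_d$ with nonnegative integers that differ by at most one, and define

$$
e(n)=\tfrac12\sum_{j=1}^d(1-\vartheta^{n_j}),\qquad 0^0=1 .
$$

Note that $e(n)\to d/2$ as $n\to\infty$. In this subsection, constants may depend on $n$.

**Theorem 5.4.** *Fix $n$ and let $\mu=0$. As $\epsilon\to0$,*
$$O\big(\min\{\epsilon^{-n/k},\ \epsilon^{-d/2}\ln(1/\epsilon)\}\big)$$
*calls suffice for (P). If $f$ is curved, then $\Omega(\epsilon^{-e(n)})$ calls are necessary. Moreover,*

$$
e(n)\ge0.63\,\min\{n/k,\ d/2\}.
$$

*Proof:* Taylor polynomials on an $\epsilon^{1/k}$-net of $X$ determine $g$ within $O(\epsilon)$. This gives the first upper bound. For the second, solve the subproblems on the last net of Algorithm 1 by the center-of-gravity method. It needs $O(n\ln(1/\epsilon))$ first-order calls for each of them [19].

For the lower bound, let $\delta$ be small. Split the variables into groups of sizes $n_j$. In a nonempty group $u_0,\dots,u_m$, the variable $u_0$ will be a coordinate of $t$. For $1\le h\le m$, put $a_h=\delta^{\vartheta^{m+1-h}}$ and $K_h=a_h^{-1/k}$. Consider

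$$
U=\sum_{h=1}^m\beta^ha_h\big(u_h-\sin(4\pi K_hu_{h-1})\big)^2
$$

on the ball of radius $2\sqrt n$, where $\beta>0$ is a small constant.

Since $a_hK_h^k=1$, the derivatives of $U$ up to order $k$ are bounded. The Hessian form of the $h$th square is at least $\dot u_h^2-CK_h^2\dot u_{h-1}^2$. With $a_0=1$, we have $a_hK_h^2\le a_{h-1}$ and $a_h\ge\delta^\vartheta$. Hence, for small $\beta$,

$$
\nabla^2U[\dot u,\dot u]+\dot u_0^2\ge\tfrac12\beta^m\delta^\vartheta|\dot u|^2 .
$$

To count zeros of $U$, choose $u_m\in[0,1]$ on a grid of mesh $\delta^{1/k}$. Given $u_h\in[0,1]$, the equation $\sin(4\pi K_hu_{h-1})=u_h$ has at least $K_h$ solutions in $[0,1]$, spaced by $1/(2K_h)\ge\delta^{1/k}/2$. We obtain at least

$$
\delta^{-1/k}\prod_hK_h=\delta^{-(1-\vartheta^{m+1})/2}
$$

zeros, at mutual distance at least $\delta^{1/k}/2$.

Add these functions over the groups, rescale to the unit ball, and multiply by a small constant. The result is a function $V\ge0$ with bounded derivatives and $\nabla^2V+I_t\succeq\delta^\vartheta I/C$. It has at least $\delta^{-e(n)}$ zeros in $X$, at mutual distance at least $\delta^{1/k}/C$.

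Around a uniformly chosen zero, subtract a bump of height $c'\delta$ whose radius is a third of this distance. Its derivatives up to order $k$ are bounded, and its Hessian has norm $O(c'\delta^\vartheta)$. For a small constant $c'$, Lemma 4.1 therefore applies with $\mu=0$.

Take $\delta$ to be a large constant multiple of $\epsilon$. Then every $\epsilon$-optimal point lies in the support of the bump. The candidate supports are disjoint, so $T$ calls succeed with probability at most $(T+1)\delta^{e(n)}$. This proves the lower bound.

Finally, let $\ell$ be the piecewise linear interpolant of $j\mapsto1-\vartheta^j$ on the nonnegative integers. It is concave and nondecreasing, $\ell(0)=0$, and $e(n)=\frac d2\ell(n/d)$. The number $1-\ell(k/2)$ equals $\vartheta^{k/2}$ for even $k$, and $\vartheta^{(k-1)/2}(1-1/k)$ for odd $k$. Both are at most $\exp(-1)<0.37$. Hence $\ell(s)\ge0.63\min\{1,2s/k\}$ for all $s\ge0$, which gives the last assertion. □

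Theorems 3.2 and 5.3 together establish (1.1) for curved $f$ and $\mu\le\mu_0$, up to logarithmic factors. In particular, the rapid growth with $p$ observed in [15] persists in the worst case for multiplicative programs of every finite order of smoothness. We have not determined whether the logarithmic factors can be removed from the lower bound, or the exact exponent for every fixed $n$.
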